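\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Centerpoints of populations of persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A summary of a population of persistence diagrams should retain the topological conclusions on which most of the population agrees. The Fr\'echet median need not do so. We prove a centerpoint theorem: for $0<\alpha<1/3$, every finite population of finite diagrams has a single diagram whose persistent Betti numbers are all at least the lower $\alpha$-quantiles of the population and at most a constant times the upper $\alpha$-quantiles. The constant depends only on $\alpha$, and the diagram can be computed in polynomial time. The threshold $1/3$ is sharp, and our constant is asymptotically optimal as $\alpha$ approaches it. For small $\alpha$, allowing an additive error that depends only on $\alpha$ reduces the factor to $1+O(\alpha\log(1/\alpha))$, which is optimal up to the logarithm. We also show that exact centerpoints need not exist for any $\alpha>0$, and that no constant factor suffices in two-parameter persistence.
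\end{abstract}

\section{Introduction}

In topological data analysis one reads conclusions about data from a persistence diagram by counting. For an interval of scales $w=[s,t]$, which we call a window, the persistent Betti number $\beta_X(w)$ is the number of features of the diagram $X$ that are alive throughout $w$. When an experiment is repeated we obtain a population of diagrams. We would like to replace it by one diagram from which the same conclusions can be read.

Turner \cite{turner} defined and characterized the median of such a population, the minimizer of the sum of $1$-Wasserstein distances. She proved that it is robust and has few points. She also suggested that, under suitable sampling conditions, it might report the correct homology more reliably than a single sample. Behind this suggestion lies a question that involves neither a metric nor a sampling model:
\begin{quote}
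Is there always one diagram that agrees with the bulk of the population on every window at once?
\end{quote}

The difficulty is that the outliers change from window to window, and every member of the population may be an outlier somewhere. Nor can the windows be treated separately, since pointwise medians of persistent Betti numbers generally do not come from a diagram. In $\R^d$ the analogous question is answered by Rado's centerpoint theorem \cite{rado}. It gives a point at which every linear functional lies between its lower and upper $\alpha$-quantiles, provided $\alpha<1/(d+1)$. The space of diagrams has infinite dimension, so one might expect no fixed $\alpha$ to work.

We show that a fixed $\alpha$ does work if a bounded overcount is allowed. Let $L_\alpha(w)$ and $U_\alpha(w)$ be the lower and upper $\alpha$-quantiles of $\beta_X(w)$ over a finite population of finite diagrams. For $0<\alpha<1/3$, Theorem~\ref{thm:main} constructs a diagram $Y$ with
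\[
L_\alpha(w)\le \beta_Y(w)\le \left(1+\sqrt{\frac{1-\alpha}{1-3\alpha}}\right)^{2}U_\alpha(w)
\qquad\text{for every window }w.
\]
In particular, if a proportion $1-\alpha$ of the population has at least $k$ features on a window then so does $Y$. If that proportion has none then $Y$ has none. There is no dependence on the number of diagrams, the number of points in them, or the separation of those points. For large Betti numbers the overcount can be made relatively small. If $0<\delta\le1$ and $\alpha\log_2(4/\alpha)\le\delta/100$, Theorem~\ref{thm:near} gives a diagram with
\[
L_\alpha(w)\le\beta_Y(w)\le(1+\delta)U_\alpha(w)+3/\delta
\qquad\text{for every window }w.
\]

In section 2 we define centerpoints and prove a counting lemma on which all of our constructions rest. In section 3 we prove the two theorems and the corresponding lower bounds. No constant factor is possible at $\alpha=1/3$, even for three diagrams, and for smaller $\alpha$ the factor must be at least $(1-\alpha)/(1-3\alpha)$. Without an additive error it must also be at least $2$, so the exact form of the question has a negative answer. In section 4 we show that centerpoints are robust window by window, while the median can violate both of our inequalities. The appendix shows that Theorem~\ref{thm:main} has no analogue for two-parameter persistence.

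\subsection{Related work}

The closest earlier work is \cite{turner}. Other summaries defined through Wasserstein distances include Fr\'echet means \cite{mmh,tmmh}, their probabilistic version \cite{munch}, and robust barycenters \cite{sisouk}. Robust statistics of real-valued functions of a diagram are studied in \cite{blumberg}. One can also average rank functions \cite{robins} or persistence landscapes \cite{bubenik}, but the result is usually not the rank function or landscape of a diagram. Divol and Lacombe \cite{divol} approximate an expected diagram by a small weighted diagram, with error measured by optimal transport. To our knowledge, no earlier diagram-valued summary controls all persistent Betti numbers by quantiles of the population.

Our definition is modelled on centerpoints and halfspace depth \cite{rado,tukey}. The inconsistency of separate majority votes is familiar from judgment aggregation \cite{list}, and our counterexamples are instances of it. The idea of sweeping across the plane and overshooting each demand by a constant factor comes from staircase constructions of shallow cuttings, a notion due to Matou\v{s}ek \cite{matousek}. The rounding in section~\ref{sec:round} is in the spirit of relative approximations \cite{harpeled}. The proofs below do not use results from these papers.

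\section{Rank functions of populations of persistence diagrams}

\subsection{Background on persistence diagrams and rank functions}

We refer to \cite{eh} for persistent homology. We write a point of a persistence diagram as a \emph{bar} $[b,d)$, with birth $b$ and death $d$, where $-\infty\le b<d\le\infty$. A \emph{diagram} is a finite multiset of bars, and we omit the copies of the diagonal. A \emph{weighted diagram} is a finite set of bars with non-negative real weights. Weighted diagrams can be added and multiplied by non-negative scalars.

The \emph{rank function} of a weighted diagram $M$ is
\[
\beta_M(s,t)=\text{the total weight of the bars $[b,d)$ of $M$ with $b\le s$ and $d>t$}.
\]
A \emph{window} is an interval $w=[s,t]$ with $s\le t$ real, and $\beta_M(w)=\beta_M(s,t)$ counts the bars containing it. The rank function is non-decreasing in $s$ and non-increasing in $t$. Counting the bars born in $(s',s]$ gives
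\begin{equation}\label{eq:increment}
\beta_M(s,u)-\beta_M(s',u)\le\beta_M(s,t)-\beta_M(s',t)
\qquad(s'\le s,\ t\le u).
\end{equation}

\subsection{Quantiles and centerpoints}

A \emph{population} is a list of diagrams $X_1,\dots,X_N$. We let $X$ be a uniformly random member, so $\PP$ denotes a proportion of the population and $\EE$ an average over it. For $0<\alpha<1$ set
\[
L_\alpha(w)=\max\{k:\PP(\beta_X(w)<k)\le\alpha\},\qquad
U_\alpha(w)=\min\{k:\PP(\beta_X(w)>k)\le\alpha\},
\]
where $k$ ranges over the non-negative integers. These functions are also non-decreasing in $s$ and non-increasing in $t$, but they need not satisfy \eqref{eq:increment}. An inequality between functions is always meant to hold on every window.

\begin{defn}
A diagram $Y$ is an \emph{$(\alpha,c)$-centerpoint} of the population if $L_\alpha\le\beta_Y\le c\,U_\alpha$.
\end{defn}

Our constructions use only the endpoints that occur in the population, and only their order. We therefore relabel these endpoints as $1,\dots,m$. Moving each end of a window down to the nearest endpoint does not change which bars contain it, and no bar contains a window that starts before the first endpoint. Thus it suffices to treat integer windows with $1\le s\le t\le m$. Until section~\ref{sec:sharp}, all coordinates lie in $\{0,\dots,m\}$ and all bars satisfy $1\le b<d\le m$. Note that $\beta_M(0,t)=\beta_M(s,m)=0$.

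\subsection{A counting lemma}

We will build diagrams one bar at a time, in order of birth, and bound the number of bars by charging them to another diagram. Suppose that $[s,d)$ is about to be added to a diagram $A$, and let $\tau<d$. We say that a weighted diagram $M$ \emph{pays for this addition at $\tau$} if
\begin{equation}\label{eq:pay}
\beta_M(s,\tau)-\beta_A(s,\tau)\ \ge\ 1+\beta_M(s,u)-\beta_A(s,u)
\qquad\text{for all }u\ge d.
\end{equation}

\begin{lemma}\label{lem:count}
Fix a weighted diagram $M$, a coordinate $t$, and $s_0\le s$. Starting from a diagram $A_0$, add bars one at a time, with non-decreasing births in $[s_0,s]$. The number of additions that $M$ pays for at some $\tau\ge t$ is at most
\[
\beta_M(s,t)-\beta_M(s_0,t)+\max_{u\ge t}\bigl(\beta_M(s_0,u)-\beta_{A_0}(s_0,u)\bigr).
\]
In particular, it is at most $\beta_M(s,t)$ when $A_0$ is empty.
\end{lemma}

\begin{proof}
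Consider the potential
\[
\Phi(r,A)=\max_{u\ge t}\bigl(\beta_M(r,u)-\beta_A(r,u)\bigr).
\]
It is non-negative, as we see by taking $u=m$. Begin with $(r,A)=(s_0,A_0)$, and alternately raise $r$ to the birth of the next bar and add that bar to $A$.

By \eqref{eq:increment}, raising $r$ to $r'$ increases $\Phi$ by at most $\beta_M(r',t)-\beta_M(r,t)$. These increases total at most $\beta_M(s,t)-\beta_M(s_0,t)$. Adding $[r,d)$ lowers the terms with $u<d$ by one and leaves the others unchanged, so it never increases $\Phi$. If $M$ pays for the addition at some $\tau\ge t$, then by \eqref{eq:pay} the unchanged terms were already at most $\Phi-1$. Each such addition therefore lowers $\Phi$ by one.
\end{proof}

\section{The centerpoint of a population of persistence diagrams}

\subsection{Constructing a centerpoint}

We allow a general lower bound $\ell$ in place of $L_\alpha$, since this will be needed in section~\ref{sec:trim}. Let $K$ be the average number of bars in a member of the population.

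\begin{proposition}\label{prop:sweep}
Let $0<2\alpha<p\le1$ and $\rho=(1-\alpha)/(p-2\alpha)$. Let $\ell$ assign a non-negative integer to each window, with $\PP(\beta_X(w)\ge\ell(w))\ge p$ for all $w$. Then there is a diagram $Y$ with at most $2K/(p-\alpha)$ bars such that
\[
\ell\le\beta_Y\le(1+\sqrt\rho)^2\,U_\alpha.
\]
\end{proposition}

\begin{proof}
Put $\lambda=1+1/\sqrt\rho$, so $1<\lambda\le2$. Start with $Y$ empty. For $s=1,\dots,m$ in turn, repeat the following step as long as $\beta_Y(s,\tau)<\ell(s,\tau)$ for some $\tau\ge s$.
\begin{quote}
Take the largest such $\tau$, which we call the \emph{trigger}, and put $k=\beta_Y(s,\tau)+1$. Let $d$ be the least integer greater than $\tau$ for which the event
\begin{equation}\label{eq:event}
\lambda\beta_X(s,u)-\beta_Y(s,u)\le(\lambda-1)k\qquad\text{for all }u\ge d
\end{equation}
has probability at least $1-\alpha$. Add the bar $[s,d)$ to $Y$.
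\end{quote}
Since $\ell(s,m)=0$ we have $\tau<m$, and \eqref{eq:event} always holds for $d=m$. So the step is well defined. It reduces the deficit on $[s,\tau]$ and increases no other deficit. Hence the procedure terminates with $\beta_Y\ge\ell$.

Each step has two properties. First, immediately after the step,
\begin{equation}\label{eq:direct}
\beta_Y(s,t)\le\frac{\lambda}{\lambda-1}\,U_\alpha(s,t)\qquad\text{for }\tau<t<d.
\end{equation}
Indeed, by the minimality of $d$, with probability greater than $\alpha$ some $u\ge t$ violates the inequality in \eqref{eq:event}. In that case $\lambda\beta_X(s,t)\ge\lambda\beta_X(s,u)>(\lambda-1)k$. It follows that $\lambda U_\alpha(s,t)>(\lambda-1)k$. After the step we have $\beta_Y(s,t)\le\beta_Y(s,\tau)=k$, which gives \eqref{eq:direct}.

Second, the weighted diagram $\lambda X$ pays for the addition at its trigger, except with probability at most $q=1-p+\alpha$. Indeed, $k\le\ell(s,\tau)$, so outside an event of probability at most $q$ both \eqref{eq:event} and $\beta_X(s,\tau)\ge k$ hold. Before the addition we then have
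\[
\lambda\beta_X(s,\tau)-\beta_Y(s,\tau)\ge\lambda k-(k-1)=1+(\lambda-1)k,
\]
and together with \eqref{eq:event} this is \eqref{eq:pay}.

Now fix a window $w=[s,t]$. Among the bars of the final diagram that contain $w$, let $n_1$ have trigger less than $t$ and let $n_2$ have trigger at least $t$. If $n_1>0$, let $s'\le s$ be the birth of the last bar of the first kind to be added. All $n_1$ of these bars contain $[s',t]$. Applying \eqref{eq:direct} to that step gives
\[
n_1\le\frac{\lambda}{\lambda-1}\,U_\alpha(s',t)\le(1+\sqrt\rho)\,U_\alpha(w).
\]

To bound $n_2$, let $G$ be the event $\beta_X(w)\le U_\alpha(w)$, and put $g=\PP(G)\ge1-\alpha>q$. On $G$, Lemma~\ref{lem:count} shows that $\lambda X$ pays at the trigger for at most $\lambda U_\alpha(w)$ of the $n_2$ bars. For each of these bars, the probability that $G$ holds and $\lambda X$ pays for it is at least $g-q$. Taking expectations gives $n_2(g-q)\le g\lambda U_\alpha(w)$. As $g/(g-q)$ decreases with $g$,
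\[
n_2\le\frac{1-\alpha}{1-\alpha-q}\,\lambda U_\alpha(w)=(\rho+\sqrt\rho)\,U_\alpha(w).
\]
Thus $\beta_Y(w)=n_1+n_2\le(1+\sqrt\rho)^2U_\alpha(w)$.

Finally, by Lemma~\ref{lem:count} with $s=m$ and $t=1$, the weighted diagram $\lambda X$ pays for at most $\lambda|X|$ additions in all. Taking expectations gives $(1-q)|Y|\le\lambda K\le 2K$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/3$ and
\[
c_\alpha=\left(1+\sqrt{\frac{1-\alpha}{1-3\alpha}}\right)^{2}.
\]
Every finite population of finite diagrams has an $(\alpha,c_\alpha)$-centerpoint $Y$ with the following properties.
\begin{enumerate}
\item $Y$ has at most $2K/(1-2\alpha)$ bars and can be computed in polynomially many arithmetic operations. It does not depend on the order of the population, and its construction commutes with increasing homeomorphisms of the filtration parameter.
\item Suppose that a proportion at least $1-\alpha$ of the population has the same multiset $D$ of bars containing a window $w_0$. Then the bars of $Y$ containing $w_0$ are exactly $D$. In particular, if that proportion of the population consists of copies of one diagram, then $Y$ is that diagram.
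\end{enumerate}
\end{theorem}

\begin{proof}
Run the procedure of Proposition~\ref{prop:sweep} with $\ell=L_\alpha$ and $p=1-\alpha$. This gives a centerpoint of the stated size. There are $m$ stages and $|Y|$ steps, each of which inspects $O(Nm)$ values of rank functions. Only proportions of the population and the order of the endpoints are used. This proves the first property.

For the second, write $w_0=[s_0,t_0]$. Whenever $s\le s_0$ and $u\ge t_0$, the agreeing members satisfy $\beta_X(s,u)=\beta_D(s,u)$, and so $L_\alpha(s,u)=\beta_D(s,u)$. Let $Y_0$ be the multiset of bars of the current diagram $Y$ that contain $w_0$. We show by induction on the steps that $Y_0\subseteq D$. This suffices, because at the end $|Y_0|\ge L_\alpha(w_0)=|D|$.

Only steps with $s\le s_0$ can change $Y_0$. Consider one, with trigger $\tau$, and put $d_0=\max\{\tau+1,t_0\}$. For $u\ge d_0$, the maximality of $\tau$ and the inclusion $Y_0\subseteq D$ give $\beta_Y(s,u)=\beta_D(s,u)$. Each agreeing member therefore satisfies
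\[
\lambda\beta_X(s,u)-\beta_Y(s,u)=(\lambda-1)\beta_Y(s,u)\le(\lambda-1)k\qquad(u\ge d_0).
\]
Hence $d\le d_0$. If $\tau<t_0$ then $d\le t_0$, and the new bar does not contain $w_0$.

If $\tau\ge t_0$ then the new bar is $[s,\tau+1)$. We have $\beta_Y(s,\tau)<\beta_D(s,\tau)$, with equality at $\tau+1$. So $D\setminus Y_0$ has a bar that is born by time $s$ and dies at $\tau+1$. The bars of $D$ born before $s$ are already in $Y_0$, since $\beta_Y(s-1,t_0)\ge\beta_D(s-1,t_0)$ after the earlier stages. Thus $[s,\tau+1)$ belongs to $D\setminus Y_0$, which completes the induction.
\end{proof}

\subsection{Trimming the population}\label{sec:trim}

The constant $c_\alpha$ tends to $4$ as $\alpha\to0$. To obtain a factor close to $1$ we would like to use the weighted diagram $\EE X$, but one outlier can make its rank function arbitrarily large. We will postpone the births of some bars in each member $X$. The resulting diagram $X'$ will be bounded on every window, and on any given window it will usually be close to $X$.

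Throughout this subsection $0<\alpha<1/3$ and $J=\log_2(4/\alpha)$. The definition of $U_{3\alpha}$ gives $\PP(\beta_X(w)\ge U_{3\alpha}(w))\ge3\alpha$. We may therefore apply Proposition~\ref{prop:sweep} with $\ell=U_{3\alpha}$ and $p=3\alpha$. Here $(1+\sqrt\rho)^2\le2(1+\rho)=2/\alpha$, so we obtain a diagram $Z$ with
\[
U_{3\alpha}\le\beta_Z\le(2/\alpha)\,U_\alpha.
\]
Put $V=\min\{U_\alpha,\beta_Z\}$. This function is non-decreasing in $s$, non-increasing in $t$, and at least $U_{3\alpha}$. Hence
\begin{equation}\label{eq:V}
(\alpha/2)\beta_Z(w)\le V(w)\le\beta_Z(w),\qquad \PP(\beta_X(w)>V(w))\le3\alpha.
\end{equation}
If $\beta_Z(w)>0$, the \emph{class} of $w$ is the integer $j\ge0$ with
\[
2^{-j-1}\beta_Z(w)<V(w)\le2^{-j}\beta_Z(w).
\]
By \eqref{eq:V} at most $J$ classes occur.

Fix a member $X$ of the population, and call a window $w$ \emph{ordinary} if $\beta_X(w)\le2V(w)$. Let $[b,d)$ be a bar of $X$, let $b\le s<d$, and put $z=\beta_Z(s,d-1)$. We call the bar \emph{admissible at time $s$} if both of the following hold.
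\begin{itemize}
\item[(A)] Every window $[s,\tau]$ with $\tau<d$ and $\beta_Z(s,\tau)\le2z$ is ordinary.
\item[(B)] For each $j$, among the windows $[s,\tau]$ of class $j$ with $\tau<d$ and $\beta_Z(s,\tau)>2z$, the one with the largest $\tau$ is ordinary, if there is any.
\end{itemize}
Form $X'$ by replacing each bar $[b,d)$ with $[s,d)$, where $s$ is the first time at which the bar is admissible. Bars that are never admissible are deleted. Clearly $\beta_{X'}\le\beta_X$.

\begin{lemma}\label{lem:bounded}
Every member of the population satisfies $\beta_{X'}\le9J\,V$.
\end{lemma}

\begin{proof}
Fix $w=[s,t]$. Call a bar $[r,d)$ of $X'$ containing $w$ \emph{near} if $\beta_Z(r,t)\le2\beta_Z(r,d-1)$, and \emph{far} otherwise. If there are near bars, let $r$ be the latest of their births. By (A) the window $[r,t]$ is ordinary. So the number of near bars is at most
\[
\beta_{X'}(r,t)\le\beta_X(r,t)\le2V(r,t)\le2V(w).
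\]

Next fix $j$, and consider the far bars $[r,d)$ for which $[r,t]$ has class $j$. Add them in order of birth to an initially empty diagram $A$. We claim that $M=4\cdot2^{-j}Z$ pays for each addition at some $\tau\ge t$.

Let $[r,d)$ be the next bar and put $z=\beta_Z(r,d-1)$. The window $[r,t]$ is one of the candidates in (B). Hence there is an ordinary window $[r,\tau]$ of class $j$ with $t\le\tau<d$ and $\beta_Z(r,\tau)>2z$. The new bar contains $[r,\tau]$ and has not yet been added, so
\[
\beta_A(r,\tau)+1\le\beta_{X'}(r,\tau)\le2V(r,\tau)\le2\cdot2^{-j}\beta_Z(r,\tau).
\]
Consequently, for all $u\ge d$,
\[
\beta_M(r,\tau)-\beta_A(r,\tau)\ge1+2\cdot2^{-j}\beta_Z(r,\tau)\ge1+4\cdot2^{-j}z\ge1+\beta_M(r,u).
\]
This proves the claim.

If there are any of these bars, let $r$ now be the latest of their births. By Lemma~\ref{lem:count}, and because $[r,t]$ has class $j$, their number is at most
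\[
4\cdot2^{-j}\beta_Z(r,t)\le8V(r,t)\le8V(w).
\]
Summing over the classes gives $\beta_{X'}(w)\le(2+8J)V(w)\le9JV(w)$.
\end{proof}

\begin{lemma}\label{lem:retain}
For each window $w$,
\[
\PP\bigl(\beta_{X'}(w)+\alpha^2\beta_Z(w)\ge\beta_X(w)\bigr)\ge1-15\alpha J.
\]
\end{lemma}

\begin{proof}
Write $w=[s,t]$ and $\zeta=\beta_Z(w)$. If $\zeta=0$ then by \eqref{eq:V} we have $\beta_X(w)=0$ with probability at least $1-3\alpha$. So suppose $\zeta>0$. Let $t^+>t$ be the least integer with $\beta_Z(s,t^+)\le\alpha^2\zeta$, and let
\[
I=\{\tau\ge s:\alpha^2\zeta<\beta_Z(s,\tau)\le2\zeta\}.
\]
For $\tau\in I$ we have $\alpha^3\zeta/2<V(s,\tau)\le2\zeta$. Divide $I$ into groups according to which interval $(2^{-i}\zeta,2^{1-i}\zeta]$ contains $V(s,\tau)$. There are at most $1+\log_2(4/\alpha^3)\le3J$ groups.

We test the inequality $\beta_X(s,\tau)\le V(s,\tau)$ at the following values of $\tau$:
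\begin{itemize}
\item the least element of each group;
\item for each $j$, the largest $\tau\ge s$ such that $[s,\tau]$ has class $j$ and $\beta_Z(s,\tau)>2\zeta$, if there is one;
\item the value $t^+$.
\end{itemize}
These values do not depend on $X$, and there are at most $4J+1\le5J$ of them. By \eqref{eq:V}, $X$ passes every test with probability at least $1-15\alpha J$. Suppose that it does. If $\tau\in I$ and $\tau_0$ is the least element of its group, then
\[
\beta_X(s,\tau)\le\beta_X(s,\tau_0)\le V(s,\tau_0)\le2V(s,\tau).
\]
So $[s,\tau]$ is ordinary for every $\tau\in I$.

Let $[b,d)$ be a bar of $X$ with $b\le s$ and $t<d\le t^+$. We check that it is admissible at time $s$. The number $z=\beta_Z(s,d-1)$ satisfies $\alpha^2\zeta<z\le\zeta$. Every window $[s,\tau]$ required by (A) or (B) has $\beta_Z(s,\tau)\ge z$. If also $\beta_Z(s,\tau)\le2\zeta$, then $\tau\in I$ and the window is ordinary. Otherwise the window comes from (B), for some class $j$. All windows of that class starting at $s$ on which $\beta_Z>2\zeta$ are candidates in (B). Ours has the largest right endpoint, so it was tested and is ordinary.

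The replacement of every such bar therefore contains $w$. The remaining bars of $X$ that contain $w$ die after $t^+$, and their number is $\beta_X(s,t^+)\le V(s,t^+)\le\alpha^2\zeta$.
\end{proof}

\begin{proposition}\label{prop:weighted}
Suppose that $\eta=\alpha\log_2(4/\alpha)\le1/100$. Then every population has a weighted diagram $M$ with $L_\alpha\le\beta_M\le(1+31\eta)U_\alpha$.
\end{proposition}

\begin{proof}
Let $M_0=\EE X'+\alpha^2Z$ and fix $w$. With probability at least $1-16\eta$, both $\beta_X(w)\ge L_\alpha(w)$ and the event in Lemma~\ref{lem:retain} hold. Hence $\beta_{M_0}(w)\ge(1-16\eta)L_\alpha(w)$.

Outside an event of probability at most $\alpha$ we have $\beta_{X'}(w)\le\beta_X(w)\le U_\alpha(w)$. On that event Lemma~\ref{lem:bounded} gives $\beta_{X'}(w)\le9JU_\alpha(w)$. Thus
\[
\beta_{M_0}(w)\le(1+9\alpha J+2\alpha)U_\alpha(w)\le(1+10\eta)U_\alpha(w).
\]
Take $M=M_0/(1-16\eta)$, and note that $(1+10\eta)/(1-16\eta)\le1+31\eta$.
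\end{proof}

\subsection{Rounding a weighted diagram}\label{sec:round}

It remains to remove the weights, with an error that does not grow with the total weight.

\begin{lemma}\label{lem:round}
For every weighted diagram $M$ and every $\eps>0$ there is a diagram $Y$ with
\[
\lfloor\beta_M\rfloor\le\beta_Y\le(1+\eps)\beta_M+1+1/\eps,
\]
and with $\beta_Y(w)=0$ whenever $\beta_M(w)=0$.
\end{lemma}

\begin{proof}
Start with $Y$ empty. For $s=1,\dots,m$ in turn, repeat the following step as long as $\beta_M(s,\tau)-\beta_Y(s,\tau)\ge1$ for some $\tau\ge s$. Take the largest such $\tau$ as the trigger and put $k=\beta_Y(s,\tau)+1$. Add $[s,d)$, where $d>\tau$ is least such that
\[
\beta_M(s,d)\le\max\{0,\,k-1/\eps\}.
\]
As before, the procedure is well defined and terminates, now with $\beta_Y\ge\lfloor\beta_M\rfloor$.

The weighted diagram $(1+\eps)M$ pays for every addition at its trigger. To see this, put $e(u)=(1+\eps)\beta_M(s,u)-\beta_Y(s,u)$ just before the addition. Since $\beta_M(s,\tau)\ge k$, we have $e(\tau)\ge1+\eps k$. Let $u\ge d$. If $\beta_M(s,u)=0$ then $e(u)\le0$. Otherwise $\beta_M(s,u)\le k-1/\eps$, and the maximality of $\tau$ gives $e(u)<1+\eps\beta_M(s,u)\le\eps k$. In both cases $e(\tau)\ge1+e(u)$.

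Fix $w=[s,t]$. If every bar of $Y$ containing $w$ has trigger at least $t$, then Lemma~\ref{lem:count} gives $\beta_Y(w)\le(1+\eps)\beta_M(w)$ and we are done. Otherwise consider the last bar to be added that contains $w$ and has trigger less than $t$. Let $s_0\le s$ be its birth, and let $A_0$ be the diagram immediately after its addition. For that step $\tau<t<d$. The minimality of $d$ gives $\beta_M(s_0,t)>0$, so that $\beta_M(w)>0$, and it also gives
\[
\beta_{A_0}(s_0,t)\le k<\beta_M(s_0,t)+1/\eps.
\]
The maximality of $\tau$ gives
\[
\max_{u\ge t}\bigl((1+\eps)\beta_M(s_0,u)-\beta_{A_0}(s_0,u)\bigr)\le1+\eps\beta_M(s_0,t).
\]
All later bars containing $w$ have trigger at least $t$. Applying Lemma~\ref{lem:count} from $A_0$ onward,
\begin{align*}
\beta_Y(w)&\le\beta_M(s_0,t)+1/\eps+(1+\eps)\bigl(\beta_M(w)-\beta_M(s_0,t)\bigr)+1+\eps\beta_M(s_0,t)\\
&=(1+\eps)\beta_M(w)+1+1/\eps.\qedhere
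\end{align*}
\end{proof}

\begin{theorem}\label{thm:near}
Let $0<\delta\le1$, and let $0<\alpha<1/3$ satisfy $\alpha\log_2(4/\alpha)\le\delta/100$. Every finite population of finite diagrams has a diagram $Y$ with
\[
L_\alpha\le\beta_Y\le(1+\delta)U_\alpha+3/\delta,
\]
and with $\beta_Y(w)=0$ whenever $U_\alpha(w)=0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:round} with $\eps=\delta/2$ to the weighted diagram of Proposition~\ref{prop:weighted}. The lower bound is preserved because $L_\alpha$ is integer valued. For the upper bound, use $(1+\delta/2)(1+0.31\delta)\le1+\delta$ and $1+2/\delta\le3/\delta$. If $U_\alpha(w)=0$ then $\beta_M(w)=0$, and hence $\beta_Y(w)=0$.
\end{proof}

\subsection{Sharpness of the bounds}\label{sec:sharp}

The next result applies even if we allow weights and an additive error.

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<1/2$. Suppose there are constants $c,B\ge0$ such that every population has a weighted diagram $M$ with $L_\alpha\le\beta_M\le c\,U_\alpha+B$. Then
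\[
\alpha<\frac13\qquad\text{and}\qquad c\ge\frac{1-\alpha}{1-3\alpha}.
\]
For $1/3\le\alpha<1/2$, no such constants exist even for populations of three diagrams.
\end{theorem}

\begin{proof}
For a positive integer $n$ consider the windows
\[
w_0=[n,n],\qquad w_j=[j,n+j-1]\quad(1\le j\le n),\qquad v_j=w_j\cup w_{j+1}\quad(1\le j<n).
\]
The indices $j\ge1$ for which a given bar contains $w_j$ are consecutive. If there are $r\ge1$ of them, the bar contains $w_0$ and exactly $r-1$ of the $v_j$. If there are none, it contains no $v_j$. Thus every weighted diagram satisfies
\begin{equation}\label{eq:chain}
\beta_M(w_0)\ge\sum_{j=1}^n\beta_M(w_j)-\sum_{j=1}^{n-1}\beta_M(v_j).
\end{equation}
Suppose a population satisfies
\begin{equation}\label{eq:wanted}
L_\alpha(w_j)\ge1\quad(1\le j\le n),\qquad U_\alpha(v_j)=0\quad(1\le j<n),\qquad U_\alpha(w_0)\le u.
\end{equation}
Replacing every bar by $k$ copies multiplies the quantiles by $k$. Then \eqref{eq:chain} gives $cku+B\ge nk-(n-1)B$, and letting $k\to\infty$ gives $c\ge n/u$.

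To construct such populations, associate to a \emph{block} $\{i,\dots,j\}\subseteq\{1,\dots,n\}$ the bar $[i,n+j)$. For $l\ge1$, this bar contains $w_l$ exactly when $l$ is in the block. It contains $v_l$ exactly when both $l$ and $l+1$ are.

If $1/3\le\alpha<1/2$, take three diagrams: the empty diagram, the single block $\{1,\dots,n\}$, and the diagram of all $n$ singleton blocks. Then \eqref{eq:wanted} holds with $u=1$. So $c\ge n$ for every $n$, which is impossible.

If $\alpha<1/3$, take $N$ large and put $a=\lfloor\alpha N\rfloor$ and $n=N-a$, so that $n\ge2a+1$. Let $a$ members of the population consist of all the singletons. The other $n$ members are indexed by the residues $r$ modulo $n$. In member $r$, reading indices cyclically, we omit $r+1,\dots,r+a$ and join $r+a+1,\dots,r+2a+1$ into one block. We cut this block in two if it passes from $n$ to $1$, and we keep the remaining indices as singletons.

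Each index is omitted by $a$ members, and each pair $j,j+1$ shares a block in $a$ members. All but at most $a$ members have at most $n-2a+1$ bars. Thus \eqref{eq:wanted} holds with $u=n-2a+1$, and $c\ge(N-a)/(N-3a+1)$. Now let $N\to\infty$.
\end{proof}

The ratio of $c_\alpha$ to this lower bound tends to $1$ as $\alpha\to1/3$. Since the lower bound exceeds $1+2\alpha$, the conclusion of Theorem~\ref{thm:near} requires $\delta>2\alpha$. Its hypothesis is therefore optimal up to a factor $O(\log(1/\alpha))$. The following example shows that its additive error cannot be dropped when $\delta<1$.

\begin{proposition}\label{prop:two}
For every $0<\alpha<1/2$ there is a population of diagrams, each with two bars, that has no $(\alpha,c)$-centerpoint with $c<2$.
\end{proposition}

\begin{proof}
Take $N\ge1/\alpha$ and $X_i=\{[0,i),[i,N+1)\}$ for $1\le i\le N$. For $1\le j\le N$, every member except $X_j$ has a bar containing $[j-1,j]$, so $L_\alpha(j-1,j)=1$. Also $U_\alpha(j,j)=1$ and $U_\alpha(0,N)=0$.

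A centerpoint must have a bar containing each $[j-1,j]$. If $c<2$ then it has at most one bar containing each point $j$, so these bars all coincide. That bar contains $[0,N]$, which contradicts $U_\alpha(0,N)=0$.
\end{proof}

In this example each $X_j$ violates the lower bound on $[j-1,j]$. So we cannot in general obtain a centerpoint, for any $c$, by selecting a member of the population.

\section{Comparing the centerpoint and the median}

\subsection{Robustness window by window}

The breakdown theorem of \cite{turner} bounds the median when a fixed majority of the diagrams is left unchanged. For a centerpoint, the reliable part of the population may be different on each window.

\begin{corollary}
Let $0<\gamma\le\alpha<1/3$, let $D$ be a diagram, and let $W$ be a finite set of windows. Let $X_1,\dots,X_N$ be independent random finite diagrams. Suppose that for each $i$ and each $w\in W$, the probability that $\beta_{X_i}(w)\ne\beta_D(w)$ is at most $\alpha-\gamma$. Then, with probability at least $1-|W|e^{-2\gamma^2N}$, the diagram $Y$ of Theorem~\ref{thm:main} satisfies
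\[
\beta_D(w)\le\beta_Y(w)\le c_\alpha\beta_D(w)\qquad\text{for all }w\in W.
\]
In particular, $Y$ then has a feature on exactly those windows of $W$ on which $D$ has one.
\end{corollary}

\begin{proof}
By Hoeffding's inequality \cite{hoeffding}, a sum of $N$ independent indicator variables exceeds its mean by $\gamma N$ or more with probability at most $e^{-2\gamma^2N}$. So with the stated probability, on each $w\in W$ at most $\alpha N$ members disagree with $D$. Then $L_\alpha(w)=U_\alpha(w)=\beta_D(w)$.
\end{proof}

The construction does not need to know $W$. The errors may be arbitrarily large, and the hypothesis allows every sample to be wrong on some window of $W$.

\subsection{The median need not be a centerpoint}

For diagrams of bounded bars, the distance $d_1$ of \cite{turner} is the least cost of a partial matching. Matching $[b,d)$ with $[b',d')$ costs $|b-b'|+|d-d'|$, and an unmatched bar costs its length. A median minimizes $Y\mapsto\sum_i d_1(X_i,Y)$.

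\begin{proposition}
There are three diagrams and a window $w$ such that $\beta_{X_i}(w)=1$ for all $i$, but the unique median has no bar containing $w$. For every odd $N\ge3$ there are $N$ diagrams and a window $w$ such that only one of them has a bar containing $w$, but the unique median has such a bar.
\end{proposition}

\begin{proof}
Let $R$ be large. In the first example, for $i\in\{1,2,3\}$, let $X_i$ consist of $[-iR,2)$ and the two bars $[-jR,1)$ with $j\in\{1,2,3\}\setminus\{i\}$. Take $w=[0,1]$. In the second, write $N=2n+1$ and take $n$ copies of $\{[1,R+1)\}$, $n$ copies of $\{[0,R)\}$, and one copy of $\{[0,R+1)\}$. Take $w=[0,R]$.

In both examples the bars form clusters of bounded diameter, with one bar from each member in each cluster. The bars have length at least $R$, and distinct clusters are at least $R$ apart. Taking the coordinatewise median of each cluster gives a diagram whose total cost $C$ does not depend on $R$.

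Let $Y$ have total cost at most $C$. For large $R$, an optimal matching with any $X_i$ pairs every bar of $X_i$ with a bar of $Y$ at distance at most $C$. The remaining bars of $Y$ have length at most $C$. Hence $Y$ has exactly one long bar for each cluster, and this bar is matched with that cluster in every $X_i$. The cost is uniquely minimized by omitting the short bars and placing each long bar at the coordinatewise median. So the medians are $\{[-R,1),[-2R,1),[-3R,1)\}$ and $\{[0,R+1)\}$ respectively.
\end{proof}

These examples concern arbitrary populations and windows. They do not rule out correct inference by the median under the sampling conditions suggested in \cite{turner}.

\section{Discussion and further directions}

For $0<\alpha<1/3$ and $\rho=(1-\alpha)/(1-3\alpha)$, the best centerpoint constant lies between $\max\{2,\rho\}$ and $(1+\sqrt\rho)^2$. As $\alpha\to0$ these bounds tend to $2$ and $4$. Closing this gap matters most for small Betti numbers, where Theorem~\ref{thm:near} gives little. We also do not know whether the logarithm in that theorem is needed, or whether its additive error can be made independent of $\delta$.

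Centerpoints are defined without a metric, and we make no claim that our constructions are continuous or have small Wasserstein cost. It would be interesting to know whether some centerpoint always has a total $d_1$ cost within a constant factor of that of the median. A further question is whether the results extend to the infinite diagrams allowed in \cite{turner}.

\appendix
\section{Two-parameter persistence}

A persistence module $X$ over $\R^2$ assigns a vector space $X(a)$ to each point and compatible linear maps $X(a)\to X(b)$ to the pairs $a\le b$ in the coordinatewise order. Let $\beta_X(a,b)$ be the rank of this map. We define quantiles and centerpoints as before, with these pairs as the windows and with a centerpoint now being a module. The following example adapts the gap between randomized and exact protocols for testing equality \cite{kn}.

\begin{proposition}
Over any field, for every $0<\alpha<1/2$ and every $c>0$, there is a finite population of pointwise finite-dimensional modules over $\R^2$ with no $(\alpha,c)$-centerpoint.
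\end{proposition}

\begin{proof}
Choose integers $q\ge1/\alpha$ and $n>cq$. For $1\le i\le n$ put $b_i=(i,n+1-i)$ and $a_i=-b_i$. The $a_i$ are pairwise incomparable, as are the $b_i$, and $a_i\le0\le b_j$ for all $i,j$.

The population has one member $X_h$ for each function $h\colon\{1,\dots,n\}\to\{1,\dots,q\}$. For $1\le r\le q$ let
\[
I_r=\{x\in\R^2:a_i\le x\le b_j\text{ for some }i,j\text{ with }h(i)=h(j)=r\}.
\]
This set is convex for the partial order. It therefore supports a module that is one-dimensional on $I_r$, has identity maps within $I_r$, and is zero elsewhere. Let $X_h$ be the direct sum of these $q$ modules. Then $\beta_{X_h}(a_i,b_j)$ is $1$ if $h(i)=h(j)$ and is $0$ otherwise. For $i\ne j$, the first case has probability $1/q\le\alpha$. Hence
\[
L_\alpha(a_i,b_i)=1,\qquad U_\alpha(a_i,b_j)=0\quad(i\ne j),\qquad U_\alpha(0,0)\le q.
\]

Suppose $Y$ is an $(\alpha,c)$-centerpoint. For each $i$, choose a vector in $Y(a_i)$ with non-zero image in $Y(b_i)$, and let $y_i$ be its image in $Y(0)$. The map $Y(0)\to Y(b_j)$ sends $y_j$ to a non-zero vector and every other $y_i$ to zero. So $y_1,\dots,y_n$ are linearly independent. This gives $n\le\beta_Y(0,0)\le cq$, a contradiction.
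\end{proof}

\end{document}
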